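\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cq}{\mathcal{Q}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\cj}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Semantic Private Information Retrieval of Correlated Messages: A $T^2/N$ Law for the Worst-Case Overhead of Collusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When messages are independent, collusion among $T$ of $N$ servers affects the capacity of semantic private information retrieval only through $T/N$. We show that this fails for correlated messages, even when there are only two. Let $K$ messages come from a finite memoryless source, and let $\delta$ be the largest conditional entropy of one message given another. The overhead is the optimal download minus the largest message entropy. We determine the supremum of the overhead divided by $\delta$, over all such sources, within a factor of $N/(N-T)$, for all $K\ge2$ and $T<N$. The answer is expressed through the constant of approximate inclusion--exclusion. For $T=o(\sqrt N)$, it is asymptotic to $(K-1)T^2/(N+(K-1)T^2)$, so the effective number of servers is $N/T^2$ instead of $N/T$. We give a scheme that works for every source, and a converse that holds for all schemes, linear or not, on a family of highly correlated sources. As a consequence, the two-message capacity with collusion is in general not a function of the entropies of the messages, although it is without collusion.
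\end{abstract}

\section{Introduction}
Private information retrieval (PIR) originates in \cite{chor}. A user wants one of $K$ messages, all held by each of $N$ servers, and the servers should not find out which one. For independent messages of equal length, \cite{c_pir} found that the best ratio of desired to downloaded bits is $(1+\frac1N+\dots+\frac1{N^{K-1}})^{-1}$. In \cite{c_tpir}, any $T$ servers may pool their queries (TPIR), and the same formula holds with $N/T$ in place of $N$. Semantic PIR \cite{semantic_pir} allows arbitrary priors and lengths $L_1\ge\dots\ge L_K$, and its optimal download is $\sum_i N^{1-i}L_i$. Nomeir, Aytekin and Ulukus \cite{sem_tpir} proved that collusion again replaces $N$ by $N/T$ in this formula (Sem-TPIR).

The messages in these works are independent, whereas a real library often holds several versions of the same content. In \cite{c_pc}, Sun and Jafar solved the case of two arbitrarily correlated messages without collusion. If their symbols $w_1,w_2$ satisfy $H(w_1)\ge H(w_2)$, the optimal download per symbol is
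\begin{align}\label{eq:sj}
H(w_1)+\frac1N H(w_2|w_1).
\end{align}
They posed three or more messages as an open problem. In \cite{search}, the non-colluding download was shown to be at least
\begin{align}\label{eq:chain}
\sum_{i=1}^K N^{1-i}H(w_i|w_1,\dots,w_{i-1})
\end{align}
for every ordering of the messages. Further results concern nonlinear functions \cite{nonlinear}, overlapping demands \cite{pssr}, and the computation of functions with colluding servers \cite{karpuk,functional}. Together, \eqref{eq:sj} and \cite{sem_tpir} suggest that $T$-privacy should cost about a $T/N$ fraction of the information by which the messages differ.

We show that in the worst case this fraction has order $\min\{1,KT^2/N\}$ for $T\le N/2$, and we find it up to a factor $1+o(1)$ whenever $T=o(N)$. For instance, there are two messages for which eight servers with pairwise collusion are strictly worse than four servers without collusion. To prove this, we construct a scheme for arbitrary correlated messages, and we derive a new converse inequality for messages whose large mutual information cannot be separated into a common part.

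Several tools come from other areas. The extremal polynomial problem is that of Linial and Nisan \cite{linial_nisan}. Its dual is an instance of the link between polynomial approximation and bounded indistinguishability \cite{bivw}. Mutual information without a common part goes back to \cite{gacs_korner}, and edges of well-mixing graphs are known examples of it \cite{mixing}. The converse also uses the area identity of coding theory \cite{area}.

\section{Problem Formulation}
Fix $K\ge2$ and $1\le T<N$, and let $\rho=T/N$. Logarithms are in base $2$. A \emph{library} is a tuple $(w_1,\dots,w_K)$ of jointly distributed random variables on finite alphabets. The messages $W_k=(W_k(1),\dots,W_k(L))$, $k\in[K]$, consist of $L$ independent copies of this tuple, and each server stores all of them. We write
\begin{align}
h_k=H(w_k),\qquad \delta=\max_{k\ne l}H(w_k|w_l).
\end{align}

Let $\cq$ be the finite-valued private randomness of the user, independent of the messages. To retrieve $W_\theta$, the user sends a query $Q_n^{[\theta]}$, determined by $\cq$ and $\theta$, to server $n$. The answer $A_n^{[\theta]}$ is a fixed function of this query and the messages. Privacy requires
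\begin{align}\label{eq:privacy}
Q_\ct^{[\theta]}\sim Q_\ct^{[\theta']},\qquad \theta,\theta'\in[K],\quad \ct\subset[N],\quad |\ct|=T.
\end{align}
We consider sequences of schemes with $L\to\infty$ in which the probability of decoding $W_\theta$ incorrectly vanishes for each $\theta$. By Fano's inequality,
\begin{align}\label{eq:fano}
H(W_\theta|A_{[N]}^{[\theta]},\cq)=o(L).
\end{align}

Each answer is sent in a prefix-free code, which may depend on the query. Let $LD$ be the expected total number of downloaded bits. By \eqref{eq:privacy}, it is the same for all $\theta$. Let $D^*$ be the infimum of the limiting values of $D$. With retrieval priors $p_k$, the capacity is $\sum_kp_kh_k/D^*$, so it suffices to study $D^*$.

We call $D^*-\max_kh_k$ the \emph{overhead} of the library. Our object of study is its worst-case normalized value
\begin{align}
\Pi(N,T,K)=\sup\frac{D^*-\max_kh_k}{\delta},
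\end{align}
where the supremum is over all libraries of $K$ messages with $\delta>0$.

\begin{remark}
Independent uniform $w_k$ give the model of \cite{sem_tpir}. In that case $\delta=\max_kh_k$, and the overhead is at most $(\rho+\dots+\rho^{K-1})\delta$.
\end{remark}

\section{Main Results}
Let $\mathcal P_T$ be the space of real polynomials $q$ of degree at most $T$ with $q(0)=0$. Define
\begin{align}\label{eq:lambda}
\lambda=\lambda(N,T)=\max\{c:\ \text{some } q\in\mathcal P_T \text{ has } c\le q(i)\le1 \text{ for all } i\in[N]\}.
\end{align}
This linear program is the one that governs approximate inclusion--exclusion \cite{linial_nisan}. We have $1/N\le\lambda\le1$ and $\lambda(N,1)=1/N$.

\begin{theorem}\label{thm:main}
For all $K\ge2$ and $1\le T<N$,
\begin{align}
\kappa\le\Pi(N,T,K)\le\kappa\,(1+\rho+\dots+\rho^{K-1}),\qquad\text{where}\quad \kappa=\frac{(K-1)\lambda}{1+(K-1)\lambda}.
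\end{align}
The ratio of the two bounds is less than $N/(N-T)$.
\end{theorem}

The second theorem treats individual libraries of two messages, with possibly unequal lengths. Let $d_1,d_2,m\ge2$ be integers, and put $\delta_1=\log d_1$, $\delta_2=\log d_2$ and $\mu=\log m$. Fix a permutation $\pi_{s,s'}$ of $[m]$ for each $(s,s')\in[d_1]\times[d_2]$. For independent uniform $s\in[d_1]$, $s'\in[d_2]$ and $y\in[m]$, we call
\begin{align}\label{eq:twist}
u=(s,y),\qquad v=(s',\pi_{s,s'}(y))
\end{align}
a \emph{twisted pair}. For every choice of the permutations, $I(u;v)=\mu$, $H(u|v)=\delta_1$ and $H(v|u)=\delta_2$.

\begin{theorem}\label{thm:pair}
Let $(w_1,w_2)$ be a twisted pair with $d_1\ge d_2$ and $\mu\ge(5N\delta_1)^2$. For all but a fraction at most $3(d_1+d_2)/m$ of the choices of the permutations,
\begin{align}
-\log(12N)\ \le\ D^*-h_1-\frac{\lambda\delta_2^2}{\delta_1+\lambda\delta_2}\ \le\ \rho\,\delta_2 .
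\end{align}
\end{theorem}

\section{Corollaries and Discussions}
To compare these results with earlier ones, we need the size of $\lambda$. The following estimates use the standard arguments of \cite{linial_nisan,nisan_szegedy}.

\begin{lemma}\label{lem:lambda}
We have $\lambda\ge\tanh^2(T/\sqrt N)$ and $\lambda/(1+\lambda)\le T^2/N$.
\end{lemma}
\begin{IEEEproof}
Let $\phi=\ln\frac{\sqrt N+1}{\sqrt N-1}\ge 2/\sqrt N$, so that $\cosh\phi=\frac{N+1}{N-1}$. With $C_T$ the Chebyshev polynomial of degree $T$, set
\begin{align}
q(x)=\frac{\cosh(T\phi)-C_T\left(\frac{N+1-2x}{N-1}\right)}{\cosh(T\phi)+1}.
\end{align}
Then $q(0)=0$ and $\tanh^2(T\phi/2)\le q\le1$ on $[1,N]$, which gives the first bound.

Now let $q$ be optimal in \eqref{eq:lambda}, and let $c=\max_{[0,N]}|q'|$. Every point of $[0,N]$ is within $1/2$ of an integer, so $-c/2\le q\le1+c/2$ there. Markov's polynomial inequality gives $c\le T^2(1+c)/N$. The second bound follows since $\lambda\le q(1)\le c$.
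\end{IEEEproof}

Substituting these estimates in Theorem~\ref{thm:main} gives the scaling law.

\begin{corollary}
For $T\le N/2$, we have $\Pi(N,T,K)=\Theta(\min\{1,KT^2/N\})$ with absolute constants. If $N\to\infty$ and $T=o(\sqrt N)$, then, uniformly in $K$,
\begin{align}
\Pi(N,T,K)=(1+o(1))\,\frac{(K-1)T^2}{N+(K-1)T^2}.
\end{align}
If $T/\sqrt N\to\infty$ and $T=o(N)$, then $\Pi(N,T,K)\to1$.
\end{corollary}

For two messages of equal entropy, an overhead of $\delta$ is the cost of downloading the whole library. In the last regime, a vanishing fraction of colluding servers can therefore force almost all of that overhead.

Next, take $d_1=d_2$ in \eqref{eq:twist}. If every permutation is the identity, the user can download $y$ openly and apply TPIR to $s$ and $s'$, with overhead $\rho\delta$. For almost all permutations and large $m$, Theorem~\ref{thm:pair} gives an overhead of at least $\frac{\lambda}{1+\lambda}\delta-\log(12N)$. Taking $\delta$ large proves the following.

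\begin{corollary}
Suppose $\lambda/(1+\lambda)>T/N$, which holds for each fixed $T\ge2$ and all sufficiently large $N$. Then \eqref{eq:sj} with $N/T$ in place of $N$ is not achievable for some pairs of messages. Moreover, there are two libraries with the same $H(w_1)$, $H(w_2)$ and $H(w_1,w_2)$ but different capacities.
\end{corollary}

Theorem~\ref{thm:main} also bears on the non-colluding problem posed in \cite{c_pc}. The bound \eqref{eq:chain} never exceeds $\max_kh_k+(N^{-1}+\dots+N^{1-K})\delta$, while $\kappa=\frac{K-1}{N+K-1}$ for $T=1$.

\begin{corollary}
Let $T=1$. For $K=3$ and each $N\ge4$, there is a library for which \eqref{eq:chain} is not tight under any ordering. For $K>N$, we have $\Pi\ge1/2$, whereas the overhead certified by \eqref{eq:chain} is always below $\delta/(N-1)$.
\end{corollary}

\begin{remark}
When $T$ is proportional to $N$, a constant factor remains between the bounds of Theorem~\ref{thm:main}. Also, the converse uses libraries whose mutual information is large compared with $N$ and $\delta$. It does not determine the capacity of an arbitrary fixed library, such as a binary symmetric pair.
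\end{remark}

\section{Achievable Scheme}\label{sec:scheme}
The user collects one symbol at each position, sometimes from the wrong message, and repairs the wrong symbols with a privately retrieved hash. We use two known results.
\begin{itemize}
\item \emph{TPIR} \cite{c_tpir}. For $K$ strings of equal length, padded by $O(1)$ bits, there is a linear scheme that satisfies \eqref{eq:privacy}, is correct for all values of the strings, and downloads $1+\rho+\dots+\rho^{K-1}$ times their length.
\item \emph{Slepian--Wolf coding} \cite{coverthomas}. Consider independent copies of $(M_1,\dots,M_N,Z)$, with the copies of $Z$ known to the decoder. Separate random binning at rates $R_n$ has vanishing error if $\sum_{n\in\cs}R_n>H(M_\cs|M_{\cs^c},Z)$ for all nonempty $\cs\subseteq[N]$.
\end{itemize}

The query distribution comes from the dual of \eqref{eq:lambda}. Attach multipliers $\alpha_i$ to the constraints $c\le q(i)$ and $\alpha_i'$ to the constraints $q(i)\le1$. By strong duality, there are $\alpha_i,\alpha'_i\ge0$ with
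\begin{align}\label{eq:dual}
\sum_{i=1}^N\alpha_i=1,\qquad \sum_{i=1}^N\alpha_i'=\lambda,\qquad \sum_{i=1}^N\alpha_iq(i)=\sum_{i=1}^N\alpha'_iq(i)\quad\text{for all }q\in\mathcal P_T.
\end{align}
Fix $\omega\ge0$ such that $\omega_0=1-(1+(K-1)\lambda)\omega\ge0$. Divide the positions into blocks of length $\ell$. The first two steps are carried out on each block with fresh randomness, and nothing is downloaded until Step~3.

\begin{itemize}
\item Step 1 (Selection): Independently for each position $j$, draw a message index $k_j$ and a size $i_j$ from the following mixture:
\begin{enumerate}
\item $(k_j,i_j)=(\theta,i)$ with weight $\omega\alpha_i$, for each $i\in[N]$;
\item $(k_j,i_j)=(k,i)$ with weight $\omega\alpha_i'$, for each $k\ne\theta$ and $i\in[N]$;
\item $(k_j,i_j)=(1,1)$ with weight $\omega_0$.
\end{enumerate}
Choose a uniformly random set $S_j$ of $i_j$ servers. Tell these servers to select $W_{k_j}(j)$, and tell the others nothing about position $j$. Let $P_\theta$ denote the distribution of $k_j$.

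\item Step 2 (Repair): Fix a rate $r$ larger than
\begin{align}
r_0=\max_\theta\sum_kP_\theta(k)H(w_\theta|w_k).
\end{align}
By Slepian--Wolf coding, each $\theta$ has a hash $g_\theta$ of $\lceil\ell r\rceil$ bits with the following property. When $k_j\sim P_\theta$, the hash of a block of $W_\theta$ and the pairs $(k_j,W_{k_j}(j))$ determine that block, with error vanishing as $\ell\to\infty$. The functions $g_1,\dots,g_K$ are public. With independent randomness, send TPIR queries for the $\theta$th of the $K$ hash values, assigning the roles of the servers by a uniformly random permutation.

\item Step 3 (Compression): Let $M_n$ consist of the symbols selected by server $n$ in a block and its TPIR answer for that block. Server $n$ sends one bin index for its sequence of values $M_n$ over all blocks. All servers use the same rate, given below.

\item Step 4 (Residual errors): Server 1 also sends a bin index of each entire message, at $2\epsilon_\ell$ bits per position, where $\epsilon_\ell$ is given below.
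\end{itemize}

We now count the download. Entropies in this calculation refer to one block. For fixed queries, the TPIR answers have the form $Gg+G'g'$, where $g$ is the desired hash and $g'$ lists the others. Correctness for all values gives $\operatorname{rank}[G\ G']=\dim g+\operatorname{rank}G'$. Hence, given $g$, these answers have entropy at most $\ell r(\rho+\dots+\rho^{K-1})+O(1)$, whatever the joint distribution of the hashes. Therefore,
\begin{align}
H(M_{[N]}|\cq)&\le H(W_\theta)+H(M_{[N]}|W_\theta,\cq)\\
&\le\ell\Big(h_\theta+\sum_kP_\theta(k)H(w_k|w_\theta)+r\sum_{i=1}^{K-1}\rho^i\Big)+O(1).
\end{align}
Let $E$ be the maximum of the last expression over $\theta$.

The construction is symmetric in the servers, so $H(M_\cs|\cq)$ depends only on $|\cs|$. Han's inequality \cite{coverthomas} gives $H(M_{\cs^c}|\cq)\ge\frac{|\cs^c|}{N}H(M_{[N]}|\cq)$, and thus
\begin{align}
H(M_\cs|M_{\cs^c},\cq)\le\frac{|\cs|}{N}E.
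\end{align}
Any common rate above $E/N$ bits per block therefore lets the user recover all the $M_n$, for every $\theta$, as the number of blocks grows.

Each $S_j$ is nonempty, so $M_{[N]}$ contains every $W_{k_j}(j)$. By Step~2 and Fano's inequality, $H(W_\theta|M_{[N]},\cq)\le\ell\epsilon_\ell$ for all $\theta$, for some positive $\epsilon_\ell\to0$. The bin indices of Step~4 then give all of $W_\theta$ with vanishing error. Averaging the sum of the $K$ error probabilities over the random binnings, we can fix one public choice of binnings that works for all $\theta$.

Letting the number of blocks grow, then $\ell\to\infty$, and then $r\downarrow r_0$, we obtain
\begin{align}\label{eq:ach}
D^*\le\max_\theta\Big(h_\theta+\sum_kP_\theta(k)H(w_k|w_\theta)\Big)+r_0\sum_{i=1}^{K-1}\rho^i .
\end{align}

For Theorem~\ref{thm:main}, choose $\omega=1/(1+(K-1)\lambda)$. Then $\sum_{k\ne\theta}P_\theta(k)=\kappa$. The first term of \eqref{eq:ach} is at most $\max_kh_k+\kappa\delta$, and $r_0\le\kappa\delta$. This is the claimed upper bound.

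For Theorem~\ref{thm:pair}, choose $\omega=\delta_2/(\delta_1+\lambda\delta_2)$, which is at most $1/(1+\lambda)$. Then $P_1(2)=\lambda\omega$ and $P_2(1)=1-\omega$, so
\begin{align}
h_1+\lambda\omega\delta_2=h_2+(1-\omega)\delta_1=h_1+\frac{\lambda\delta_2^2}{\delta_1+\lambda\delta_2}.
\end{align}
Also, $r_0=\max\{\lambda\omega\delta_1,(1-\omega)\delta_2\}\le\delta_2$, and \eqref{eq:ach} gives the upper bound.

\section{Illustrative Examples}
\subsection{Example 1}
Let $N=8$, $T=2$ and $K=2$. The polynomial $q(x)=x(9-x)/20$ shows that $\lambda\ge2/5$. The weights $\alpha_1=32/35$, $\alpha_8=3/35$ and $\alpha'_4=2/5$ are dual feasible, so $\lambda=2/5$ and $\kappa=2/7$. Table~\ref{tab:ex} gives Step~1 with $\omega=5/7$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
Selected symbol & Servers that select it & Probability\\
\hline
desired & one, at random & $32/49$\\
desired & all eight & $3/49$\\
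undesired & four, at random & $14/49$\\
\hline
\end{tabular}
\vspace*{0.2cm}
\caption{Selection at one position in Example 1.}
\label{tab:ex}
\end{table}

Fix two servers and either message. Both servers select its symbol with probability $3/49$, and a specified one of the two does so alone with probability $4/49$. These values are the same whether the message is desired or not.

Every pair of messages thus has overhead at most $5\delta/14$. For almost all twisted pairs with $\delta_1=\delta_2=1024$ and large $m$, Theorem~\ref{thm:pair} shows that the overhead exceeds $285$ bits per position. By \eqref{eq:sj}, four non-colluding servers need only $256$.

\subsection{Example 2}
Let $N=10^4$, $T=100$ and $K=2$. With $N/T=100$ non-colluding servers, every pair has overhead at most $0.01\delta$. With collusion, Lemma~\ref{lem:lambda} gives $\lambda\ge0.58$, so some pairs have overhead above $0.36\delta$.

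\section{Privacy Proof}
Fix $\ct$ with $|\ct|=T$. At position $j$ in Step~1, the coalition either receives nothing or learns the pair $(k_j,S_j\cap\ct)$. Let $\mathcal Z\subseteq\ct$ have size $z\ge1$. A uniformly random set of $i$ servers meets $\ct$ exactly in $\mathcal Z$ with probability
\begin{align}
q_z(i)=\frac{(i)_z\,(N-i)_{T-z}}{(N)_T},
\end{align}
where $(x)_z=x(x-1)\cdots(x-z+1)$. Since $z\ge1$, we have $q_z\in\mathcal P_T$.

The first two parts of the mixture produce the view $(k,\mathcal Z)$ with probability $\omega\sum_i\alpha_iq_z(i)$ if $k=\theta$, and $\omega\sum_i\alpha'_iq_z(i)$ otherwise. These are equal by \eqref{eq:dual}. The third part does not depend on $\theta$. Hence each nonempty view has the same probability for all $\theta$, and so does the empty view.

Positions and blocks are independent. The queries of Step~2 are drawn independently of Step~1, and they satisfy \eqref{eq:privacy} for each assignment of roles. Steps~3 and~4 involve no queries. The whole scheme therefore satisfies \eqref{eq:privacy} exactly.

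\section{Converse Proof}
Since $LD\ge\sum_nH(A_n^{[\theta]}|Q_n^{[\theta]})\ge H(A_{[N]}^{[\theta]}|\cq)$, equation \eqref{eq:fano} gives
\begin{align}\label{eq:start}
L(D-h_\theta)\ge H(A^{[\theta]}_{[N]}|W_\theta,\cq)-o(L).
\end{align}
The usual argument bounds the right side by Han's inequality, which yields the factor $T/N$. For twisted pairs, we show that almost every position is exposed by some individual server. The exposed positions form a union of $N$ sets, and for unions the factor improves to $\lambda$.

We first prove three lemmas. For a vector $Y$, let $Y_{-j}$ denote all coordinates except the $j$th. A \emph{$t$-random set} contains each element of $[L]$ independently with probability $t$, and is independent of the variables introduced before it. The first lemma is a form of the area identity \cite{area}.

\begin{lemma}\label{lem:area}
Let $G$, $B$ and $Y=(Y_1,\dots,Y_L)$ be finite-valued, and let $\cs_t$ be a $t$-random set. Then
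\begin{align}
I(G;Y|B)=\int_0^1\sum_{j=1}^LI(G;Y_j|Y_{\cs_t\setminus\{j\}},B,\cs_t)\,dt.
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $f(S)=I(G;Y_S|B)$. The derivative of $\E f(\cs_t)$ is $\sum_j\E[f(\cs_t\cup\{j\})-f(\cs_t\setminus\{j\})]$. By the chain rule, this is the integrand.
\end{IEEEproof}

The next lemma says that coordinates which are individually hard to predict are jointly hard to predict, even when the set of these coordinates depends on the data.

\begin{lemma}\label{lem:restrict}
Let $Y\in[m]^L$, $B$ and $\cj\subseteq[L]$ be jointly distributed and finite-valued, with $\mu=\log m\ge1$. Let $\gamma\ge0$. Suppose that, whenever $j\in\cj$, the realized value of $Y_j$ has conditional probability at most $2^\gamma/m$ given $(Y_{-j},B)$. Then
\begin{align}
H(Y|Y_{\cj^c},\cj,B)\ge(\mu-\gamma)\E|\cj|-L(2\sqrt\mu+2).
\end{align}
\end{lemma}
\begin{IEEEproof}
Since $H(\cj)\le L$, Lemma~\ref{lem:area} gives a $t\in[1-\mu^{-1/2},1]$ such that, for a $t$-random set $\cs$,
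\begin{align}\label{eq:goodt}
\sum_jI_j\le L\sqrt\mu,\qquad\text{where}\quad I_j=I(\cj;Y_j|Y_{\cs\setminus\{j\}},B,\cs).
\end{align}
Consider the following conditional probabilities, evaluated at the realized values:
\begin{align}
p_j=\pr(Y_j|Y_{-j},B),\quad p_j'=\pr(Y_j|Y_{\cs\setminus\{j\}},B,\cs),\quad p_j''=\pr(Y_j|Y_{\cs\setminus\{j\}},\cj,B,\cs).
\end{align}
Removing $Y_{\cj^c\setminus\cs}$ from the conditioning and then using the chain rule, we get
\begin{align}
H(Y|Y_{\cj^c},\cj,B)&\ge H(Y_{\cj\cap\cs}|Y_{\cs\setminus\cj},\cj,B,\cs)-\mu\,\E|\cj^c\setminus\cs|\\
&\ge\sum_j\E\Big[\ind\{j\in\cj\cap\cs\}\log\frac1{p_j''}\Big]-(1-t)\mu(L-\E|\cj|).\label{eq:chainstep}
\end{align}

For any $Z$ and any conditional probability mass function $f(\cdot|Z)$, we have $\E[f(Y_j|Z)/\pr(Y_j|Z)]\le1$. Taking $Z=(Y_{-j},B,\cs)$ gives $\E[p_j'/p_j]\le1$. Taking $Z=(Y_{\cs\setminus\{j\}},\cj,B,\cs)$ gives $\E[p_j'/p_j'']\le1$. With $\log^+=\max\{\log,0\}$, any $\xi\ge0$ of mean at most $1$ satisfies $\E\log^+\xi\le\E\log(1+\xi)\le1$. Hence
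\begin{align}
\E\log^+\frac{p_j'}{p_j}\le1,\qquad \E\log^+\frac{p_j''}{p_j'}=I_j+\E\log^+\frac{p_j'}{p_j''}\le I_j+1.
\end{align}
When $j\in\cj$, the hypothesis gives
\begin{align}
\log\frac1{p_j''}\ge\mu-\gamma-\log^+\frac{p_j'}{p_j}-\log^+\frac{p_j''}{p_j'}.
\end{align}
By \eqref{eq:goodt}, the right side of \eqref{eq:chainstep} is therefore at least
\begin{align}
&t(\mu-\gamma)\E|\cj|-L(\sqrt\mu+2)-(1-t)\mu(L-\E|\cj|)\nonumber\\
&\qquad=(\mu-t\gamma)\E|\cj|-L(\sqrt\mu+2)-(1-t)\mu L.
\end{align}
The claim follows from $t\le1$ and $(1-t)\mu\le\sqrt\mu$.
\end{IEEEproof}

A twisted pair $(u,v)$ is a uniformly random edge of a bipartite graph on $[d_1]\times[m]$ and $[d_2]\times[m]$. This graph is a lift of the complete bipartite graph, in the sense of \cite{lifts}. We call the second coordinate of a vertex its \emph{label}. From now on, let
\begin{align}
\Delta=d_1+d_2,\qquad\gamma=\log(4\Delta^3).
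\end{align}
We call the pair \emph{sparse} if the following holds for all $\cy,\cy'\subseteq[m]$ of size at most $m2^{-\gamma}$. The edges whose $u$-label is in $\cy$ or whose $v$-label is in $\cy'$ can be split into sets $\ce$ and $\ce'$, such that each $u$ lies on at most three edges of $\ce$ and each $v$ lies on at most three edges of $\ce'$.

\begin{lemma}\label{lem:sparse}
With independent uniform permutations, a twisted pair is sparse with probability at least $1-3\Delta/m$.
\end{lemma}
\begin{IEEEproof}
Let $1\le k\le m/(4\Delta)$. Any $2k$ specified vertex pairs are all edges with probability at most $(m-2k)^{-2k}\le(2/m)^{2k}$. A set of $k$ vertices contains at most $k^2/4$ possible edges. The probability that some such set spans $2k$ or more edges is thus at most
\begin{align}
\Big(\frac{e\Delta m}{k}\Big)^k\Big(\frac{ek}{8}\Big)^{2k}\Big(\frac2m\Big)^{2k}=\Big(\frac{e^3\Delta k}{16m}\Big)^k\le\frac{4\Delta k}{3m}\,3^{-(k-1)}.
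\end{align}
The sum over $k$ is at most $3\Delta/m$. Outside this event, every nonempty subgraph on at most $m/(4\Delta)$ vertices has a vertex of degree at most three.

The sets $\cy,\cy'$ specify at most $2d_1d_2m2^{-\gamma}\le m/(8\Delta)$ edges, which have at most $m/(4\Delta)$ endpoints. In this subgraph, repeatedly delete a vertex of degree at most three. Put its remaining edges in $\ce$ if it is a $u$-vertex, and in $\ce'$ otherwise.
\end{IEEEproof}

We can now prove the main inequality. The pair $(u,v)$ in it need not belong to the library.

\begin{lemma}\label{lem:key}
Let $x$ be a finite-valued random variable that determines both the library and a sparse twisted pair $(u,v)$. Suppose that $h_k\ge\mu$ for all $k$. Let $X,U,V$ be the corresponding sequences of $L$ independent copies, independent of $\cq$. For any sequence of schemes satisfying \eqref{eq:privacy} and \eqref{eq:fano}, and any $\theta,\theta'\in[K]$,
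\begin{align}\label{eq:key}
\frac{I(A_{[N]}^{[\theta]};V|U,\cq)}{L\delta_2}+\lambda\,\frac{I(A_{[N]}^{[\theta']};U|V,\cq)}{L\delta_1}\ge\lambda-\varepsilon-o(1),
\end{align}
where, with $\beta=H(x)-\mu$,
\begin{align}\label{eq:eps}
\varepsilon=\lambda\eta+\Big(\frac1{\delta_2}+\frac\lambda{\delta_1}\Big)\log(6N),\qquad\eta=\frac{N(\gamma+\beta+2\sqrt\mu+2)+\beta+1}{\mu}.
\end{align}
\end{lemma}
\begin{IEEEproof}
We omit the superscripts of queries and answers where possible, and indicate the demand by $\pr_\theta$. Fix $t\in(0,1)$ and a $t$-random set $\cR$. Let $Y_j$ be the label of $V_j$ if $j\in\cR$, and the label of $U_j$ otherwise. Given $(\cR,\cq)$, the vector $Y$ is uniform on $[m]^L$. Also, $H(X|Y,\cR)=L\beta$.

\emph{1) Exposed positions.} For each server $n$ and position $j$, define
\begin{align}
\Omega_{n,j}=(Q_n,A_n,\cR\setminus\{j\},Y_{-j}).
\end{align}
Let $\cy$ be the set of values that the label of $U_j$ takes with conditional probability above $2^\gamma/m$ given $\Omega_{n,j}$. Define $\cy'$ in the same way for $V_j$. Both sets have size at most $m2^{-\gamma}$. Sparsity gives edge sets $\ce_{n,j}$ and $\ce'_{n,j}$, which we choose by a fixed rule. Put
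\begin{align}
e_{n,j}=\ind\{(U_j,V_j)\in\ce_{n,j}\},\qquad e'_{n,j}=\ind\{(U_j,V_j)\in\ce'_{n,j}\}.
\end{align}
Let $F_j$ be the event that $e_{n,j}=1$ for some $n$, and let $F_j'$ be the event that $e'_{n,j}=1$ for some $n$. Position $j$ is \emph{exposed} if $F_j\cup F_j'$ occurs. Let $\cj$ be the set of unexposed positions.

\emph{2) Almost every position is exposed.} In this part, the demand is $\theta'$. The event $\{j\in\cR\}$ is independent of $(X,\Omega_{n,j})$. Thus, if $j\in\cj$, the realized $Y_j$ has conditional probability at most $2^\gamma/m$ given $(Y_{-j},Q_n,A_n,\cR)$, for each $n$. Let $Z=(\cR,\cj,Y_{\cj^c})$. Lemma~\ref{lem:restrict} with $B=(Q_n,A_n,\cR)$ gives
\begin{align}
H(A_n|Q_n,Z)&=H(Y|Q_n,Z)-H(Y|Q_n,A_n,Z)+H(A_n|Y,Q_n,Z)\\
&\le\mu\E|\cj|-(\mu-\gamma)\E|\cj|+L(2\sqrt\mu+2)+H(X|Y,\cR)\\
&\le L(\gamma+\beta+2\sqrt\mu+2).\label{eq:single}
\end{align}
By \eqref{eq:fano} and $h_{\theta'}\ge\mu$, we have $H(X|A_{[N]},\cq)\le L\beta+o(L)$. Since $X$ and $\cR$ determine $Y$,
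\begin{align}
L\mu=H(Y|\cR,\cq)&\le H(\cj,Y_{\cj^c})+H(A_{[N]}|Z,\cq)+H(X|A_{[N]},\cq)\\
&\le L+\mu(L-\E|\cj|)+\sum_nH(A_n|Q_n,Z)+L\beta+o(L).
\end{align}
Together with \eqref{eq:single}, this gives $\E|\cj|\le\eta L+o(L)$, uniformly in $t$. Hence
\begin{align}\label{eq:cover}
\sum_j\big(\pr_{\theta'}(F_j)+\pr_{\theta'}(F_j')\big)\ge(1-\eta)L-o(L).
\end{align}

\emph{3) Changing the demand.} By \eqref{eq:privacy}, the law of $(Q_n,A_n,X,\cR)$ does not depend on the demand. Therefore, $e_{n,j}$ is the same function of $(Q_n,X,\cR)$ for all demands. Applying \eqref{eq:privacy} again, any $T$ of the bits $e_{1,j},\dots,e_{N,j}$ have a joint law that does not depend on the demand.

Let $q$ be optimal in \eqref{eq:lambda}. Then $q(\sum_ne_{n,j})$ is a polynomial of degree at most $T$ in these bits, so it has the same mean under $\theta$ and $\theta'$. It vanishes outside $F_j$ and lies in $[\lambda,1]$ on $F_j$. It follows that $\pr_\theta(F_j)\ge\lambda\pr_{\theta'}(F_j)$, and \eqref{eq:cover} yields
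\begin{align}\label{eq:transfer}
\sum_j\big(\pr_{\theta}(F_j)+\lambda\pr_{\theta'}(F_j')\big)\ge\lambda(1-\eta)L-o(L).
\end{align}

\emph{4) Exposure costs information.} The variables $(A_{[N]},\cq,U,V_{\cR\setminus\{j\}},\cR)$ determine $U_j$ and every $\Omega_{n,j}$. They therefore determine a list of at most $3N$ values that contains $V_j$ whenever $F_j$ occurs. In any case, $V_j$ is one of the $d_2$ neighbors of $U_j$. Its conditional entropy given these variables is thus at most $1+\log(3N)+(1-\pr_\theta(F_j))\delta_2$. Without $A_{[N]}$ in the conditioning, it equals $\delta_2$. Hence
\begin{align}
I(A_{[N]}^{[\theta]};V_j|V_{\cR\setminus\{j\}},U,\cq,\cR)&\ge\delta_2\pr_\theta(F_j)-\log(6N),\\
I(A_{[N]}^{[\theta']};U_j|U_{\cR^c\setminus\{j\}},V,\cq,\cR)&\ge\delta_1\pr_{\theta'}(F'_j)-\log(6N),
\end{align}
where the second line follows in the same way from the sets $\ce'_{n,j}$.

Multiply these lines by $1/(L\delta_2)$ and $\lambda/(L\delta_1)$, respectively, add them, and sum over $j$. By \eqref{eq:transfer}, the result is at least $\lambda-\varepsilon-o(1)$, uniformly in $t$. Finally, integrate over $t\in(0,1)$. The set $\cR$ is $t$-random and $\cR^c$ is $(1-t)$-random, so Lemma~\ref{lem:area} turns the integral into the left side of \eqref{eq:key}.
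\end{IEEEproof}

We apply Lemma~\ref{lem:key} first to two messages and then to any number.

\paragraph{Case 1: $K=2$ (Theorem~\ref{thm:pair})}
By Lemma~\ref{lem:sparse}, it suffices to treat a sparse pair. Take $x=(u,v)=(w_1,w_2)$, $\theta=1$ and $\theta'=2$. Write $P=D^*-h_1$, so that $D^*-h_2=P+\delta_1-\delta_2$. From \eqref{eq:start} and \eqref{eq:key},
\begin{align}
\frac P{\delta_2}+\lambda\,\frac{P+\delta_1-\delta_2}{\delta_1}\ge\lambda-\varepsilon.
\end{align}
Solving for $P$ and using \eqref{eq:eps}, we get
\begin{align}
P\ge\frac{\lambda\delta_2^2}{\delta_1+\lambda\delta_2}-\log(6N)-\eta\delta_2.
\end{align}
Here $\beta\le2\delta_1$, $\gamma\le5+3\delta_1$ and $\delta_1\ge1$, so $\eta\le2N/\sqrt\mu+15N\delta_1/\mu$. The assumption $\mu\ge(5N\delta_1)^2$ gives $\eta\delta_2\le1$. This completes the proof of Theorem~\ref{thm:pair}.

\paragraph{Case 2: Arbitrary $K$ (Theorem~\ref{thm:main})}
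We take the messages to be $K$ conditionally independent versions of a hidden original. Fix $d_2\ge2$ and let $d_1=\lceil d_2^{(K-1)\lambda}\rceil$, so that
\begin{align}\label{eq:balance}
(K-1)\lambda\delta_2\le\delta_1\le(K-1)\lambda\delta_2+1.
\end{align}
For $m>3\Delta$, Lemma~\ref{lem:sparse} provides permutations that make \eqref{eq:twist} sparse. With independent uniform $s\in[d_1]$, $y\in[m]$ and $s'_1,\dots,s'_K\in[d_2]$, define
\begin{align}
u=(s,y),\qquad w_k=(s'_k,\pi_{s,s'_k}(y)),\qquad x=(u,w_1,\dots,w_K).
\end{align}
Each $(u,w_k)$ is a sparse twisted pair. Moreover, $h_k=\mu+\delta_2$, $\beta=\delta_1+K\delta_2$, and
\begin{align}\label{eq:deltastar}
0<\delta\le H(u|w_1)+H(w_2|u)=\delta_1+\delta_2.
\end{align}
Define
\begin{align}
a_{\theta,k}=\frac{I(A_{[N]}^{[\theta]};W_k|U,\cq)}{L\delta_2},\qquad b_k=\frac{I(A_{[N]}^{[k]};U|W_k,\cq)}{L\delta_1}.
\end{align}
Lemma~\ref{lem:key} with $v=w_k$ and $\theta'=k$ gives $a_{\theta,k}\ge\lambda-\lambda b_k-\varepsilon-o(1)$.

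The messages are independent given $(U,\cq)$. By the chain rule,
\begin{align}
H(A_{[N]}^{[\theta]}|W_\theta,\cq)&=I(A_{[N]}^{[\theta]};U|W_\theta,\cq)+I(A_{[N]}^{[\theta]};W_{[K]\setminus\{\theta\}}|U,W_\theta,\cq)\\
&\ge L\delta_1b_\theta+L\delta_2\sum_{k\ne\theta}a_{\theta,k}.
\end{align}
Substitute this in \eqref{eq:start} and average over $\theta$. With $\bar b=\frac1K\sum_kb_k\ge0$, we obtain
\begin{align}
D-h_1\ge\big(\delta_1-(K-1)\lambda\delta_2\big)\bar b+(K-1)\delta_2(\lambda-\varepsilon)-o(1).
\end{align}
The first term is nonnegative by \eqref{eq:balance}. Using \eqref{eq:balance} and \eqref{eq:deltastar}, whenever $\varepsilon<\lambda$,
\begin{align}
\Pi(N,T,K)\ge\frac{(K-1)(\lambda-\varepsilon)}{1+(K-1)\lambda+1/\delta_2}.
\end{align}
First let $m\to\infty$, so that $\eta\to0$. Then let $d_2\to\infty$, so that $\delta_1,\delta_2\to\infty$ and $\varepsilon\to0$. The right side tends to $\kappa$, which completes the proof of Theorem~\ref{thm:main}.

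\end{document}
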